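# Minimax Regret of Assortative Matching Bandits with Unknown Non-Linear Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Labor platforms and assembly lines repeatedly form pairs from workers or parts of unknown quality, and see only what each pair produces. When qualities are complements, the best pairing is assortative: it puts strong with strong. We study the bandit problem of learning this pairing when $K$ pairs are formed from $N$ arms in each of $T$ rounds, and a pair's mean reward is an unknown increasing supermodular function of unknown ranks. General semi-bandit methods give regret $\tilde O(K\sqrt{NT})$. We show that the minimax regret is $\sqrt{NKT}$ up to logarithmic factors, for both bipartite and non-bipartite matchings. The upper bound comes from a sort-and-merge algorithm, MATCH-SM, which stores $O(N)$ numbers. It needs no rank, gap or Lipschitz assumption.

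## 1 Introduction

Assortative matching is a basic model in the theory of marriage markets (Becker, 1973), team production (Kremer, 1993) and system assembly (Derman et al., 1972). If a better partner is worth more to a better individual, total output is maximized by ranking the individuals and pairing them in order. A planner who does not know the ranking has to learn it from the noisy outputs of the pairs, while paying for every poor pairing it tries.

We consider a planner who knows neither the ranking nor the function that turns two qualities into an output. Earlier work treats two types with noiseless outputs (Johari et al., 2018; Eichhorn et al., 2022), or proves gap-dependent bounds when the output is a product of the qualities (Sentenac et al., 2021; Gaudel and Rodet, 2022). These results leave open whether complementarity alone makes a matching easier to learn in the worst case, and by how much.

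One can treat every possible pair as a separate arm of a combinatorial semi-bandit. For $K$ of order $N$, this costs $\tilde O(N^{3/2}\sqrt T)$ regret and $N^2$ memory, so each individual spends about $N$ rounds trying partners before the guarantee says anything. We prove that the correct rate is $\tilde\Theta(N\sqrt T)$. The time needed to reach a given average regret per pair is therefore only polylogarithmic in the size of the market.

### 1.1 Our Contributions

1. We give an algorithm, MATCH-SM, with regret $O(\sqrt{NKT}\,\log^4(NT))$ for every increasing supermodular reward with hidden ranks (Theorem 1). This improves the general semi-bandit bound by a factor $\sqrt K$, up to logarithms.
2. We prove a lower bound of $\Omega(\sqrt{NKT})$ (Theorem 2). Both theorems cover matchings between two pools and matchings inside one pool.
3. The algorithm uses $O(N)$ memory, although the reward matrix has order $NK$ free entries.
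4. We show that near-linear dependence on $N$ is impossible for teams of four or more (Proposition 1).

### 1.2 Key techniques

The starting point is the CMAB-SM algorithm of Agarwal et al. (2021), which selects one best subset under non-linear aggregate feedback. Its key idea is that stochastic dominance makes estimation of individual arms unnecessary. Replacing one member of a set and comparing the two aggregate rewards reveals the order of two arms, so the learner can sort and merge.

We use this idea to arrange all the arms at once. SORT groups the current teams by their aggregate rewards. MERGE lets two teams of similar reward exchange one member, and keeps the exchange if the total reward rises.

The analysis of Agarwal et al. needs a two-sided Lipschitz condition, which makes every context informative, and it gives $T^{2/3}$ regret. We have no such condition: a weak partner may hide the difference between two arms completely. Two ingredients deal with this.

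- The precision of the comparisons is drawn at random. An exchange is then detected with probability roughly proportional to its gain, at a polylogarithmic expected cost.
- A potential function, at most a polylogarithmic multiple of the current gap, gives credit to exchanges that move a badly placed arm a long way, even when their immediate gain is tiny.

### 1.3 Related Work

Johari et al. (2018) introduced regret minimization for pairing workers of two hidden types, with a known synergy function and exact observations. Eichhorn et al. (2022) treated all symmetric synergies of two types against an adaptive adversary, and mention corrupted feedback as a further direction. We allow arbitrarily many types, noise and an unknown synergy, but require complementarity.

Sentenac et al. (2021) studied perfect matchings with rank-one means $u_iu_j$, comparing two arms against a common partner. Their regret is $O(N\log N\log T/\Delta_{\min})$ plus an instance-dependent constant. Gaudel and Rodet (2022) removed the factor $\log N$ using unimodal bandit methods. Since $\Delta_{\min}$ can be arbitrarily small, these bounds do not give a minimax rate. Tang et al. (2026) use matrix completion for matchings with low-rank rewards. Our matrices can have full rank.

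The CombUCB1 bound of Kveton et al. (2015), applied to $O(NK)$ pairs, is $O(K\sqrt{NT\log T})$. To our knowledge, this was the best worst-case bound for our problem, up to logarithms. In online ranking, Lattimore et al. (2018) proved an $\Omega(\sqrt{NKT})$ lower bound when $N/K$ is an integer that is at least 8. Their instances belong to our two-pool model. Theorem 2 uses the same standard method to cover all $K\le N$ and the one-pool model.

Supermodular matrices are also called inverse Monge matrices, and their expansion in mixed differences is classical (see Burkard et al., 1996). Hütter et al. (2020) studied their offline estimation under unknown permutations. Random comparisons at every distance scale appear in noiseless sorting (Goodrich, 2011).

### 1.4 Organization

Section 2 states the model and Section 3 the algorithm. Section 4 contains the regret bounds, and Section 5 concludes. The appendices give the full proofs of the results outlined in Section 4.

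## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. A *team* is a pair of arms, and a *matching* consists of $K$ disjoint teams. There are two versions of the problem.

- **Two pools.** The first pool has $N$ arms and the second has $K\le N$. Each team has one arm from each pool.
- **One pool.** There are $N=2K$ arms, and any two of them can form a team.

In round $t$ the learner plays a matching $\sigma_t$ and observes one reward in $[0,1]$ for each of its teams. Given the past and $\sigma_t$, the reward of team $(x,y)$ has mean $M(x,y)$, where $M$ is unknown. Rewards in the same round may be dependent. With one pool, $M\in[0,1]^{N\times N}$ is symmetric and its diagonal is never played.

The *gap* $\Delta(\sigma)$ is the largest total mean of a matching minus the total mean of $\sigma$. The regret is
$$W(T)=\mathbb E\sum_{t=1}^T\Delta(\sigma_t).$$

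### 2.2 Assumptions

The arms of each pool have an order that is hidden from the learner. In the analysis we name arms by their ranks, with larger ranks for better arms.

**Assumption 1 (Monotonicity).** $M$ is non-decreasing in each argument.

**Assumption 2 (Complementarity).** If $x\le x'$ and $y\le y'$, then
$$M(x,y)+M(x',y')\ge M(x,y')+M(x',y).$$

Both assumptions hold in the stochastic dominance model of Agarwal et al. (2021) whenever the aggregating function is supermodular.

**Lemma 1.** *Let the arms have independent real outcomes, ordered by first-order stochastic dominance within each pool. Let a team's reward be $f$ of its two outcomes, where $f$ takes values in $[0,1]$ and is non-decreasing and supermodular (and symmetric, with one pool). Then Assumptions 1 and 2 hold.*

*Proof.* Let $\phi_x$ and $\psi_y$ be the quantile functions of the arms. Then $M(x,y)=\mathbb E f(\phi_x(U),\psi_y(V))$ for independent uniform $U$ and $V$. With one pool, use this formula on the diagonal too. Dominance says that $\phi_x(U)$ and $\psi_y(V)$ are non-decreasing in $x$ and $y$. Both assumptions therefore hold for each $(U,V)$, and hence in expectation. ∎

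Examples of such $f$ are the product, the minimum, and any increasing convex function of the sum, suitably scaled.

## 3 Proposed Algorithm

With two pools, we add $N-K$ dummy arms to the second pool and match the unused arms to them. The dummies have ranks $1,\dots,N-K$, and the real second-pool arms have ranks $N-K+1,\dots,N$. A team with a dummy is *idle* and has reward exactly $0$. The enlarged $N\times N$ matrix still satisfies both assumptions.

A *swap* replaces two teams $(x,y),(x',y')$ by $(x,y'),(x',y)$. Two teams admit one swap in the two-pool problem and two swaps in the one-pool problem. The *gain* of the swap is the change in total mean,
$$g=\big[M(x',y)-M(x,y)\big]-\big[M(x',y')-M(x,y')\big].$$

**Lemma 2 (Ordering from a swap).** *Let $x<x'$. Then $|g|\le1$ and $g\le M(x',y)-M(x,y)$. If $g>0$, then $y>y'$.*

*Proof.* Both brackets lie in $[0,1]$ by Assumption 1. If $y\le y'$, the second is at least the first by Assumption 2. ∎

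A profitable swap thus always puts two teams in the right relative order, although the learner never finds out the ranks. The algorithm uses the parameters
$$L=2\ln(NT),\qquad \lambda=L^3\sqrt{\frac{N}{KT}},\qquad J=\lceil\log_2(1/\lambda)\rceil,\qquad \rho_u=\sqrt{L/u}.$$

**Algorithm 1: MATCH-SM**

1. Let $\sigma$ be any matching. If $\lambda\ge1/2$, play $\sigma$ in every round.
2. Otherwise repeat the following *epoch* until time $T$. Draw $\eta$ uniformly from $[\lambda,1]$, set $m=\lceil65L/\eta^2\rceil$, run SORT, and then run MERGE.

### 3.1 SORT

SORT measures the current teams and divides them into buckets at a random scale.

**Algorithm 2: SORT**

1. Play $\sigma$ for $m$ rounds and record the average reward $\hat v$ of each team.
2. Draw $h$ uniformly from $\{1,\frac12,\dots,2^{-J}\}$, and draw $\xi$ uniformly from $\{0,2h\}$.
3. Put each team, idle or not, in bucket number $\lfloor(\hat v+\xi)/(4h)\rfloor$.

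### 3.2 MERGE

MERGE tries disjoint swaps in parallel and withdraws harmful ones early.

**Algorithm 3: MERGE**

1. Shuffle each bucket and couple its first team with its second, its third with its fourth, and so on. For each couple choose one of its swaps uniformly. Mark these swaps *live*.
2. For $u=1,\dots,m$:
   - Play $\sigma$ with all live swaps applied.
   - For each live swap, let $\hat g_u$ be the sum of the average rewards of its two new teams, minus the sum of the values $\hat v$ of its two old teams.
   - Withdraw each swap with $\hat g_u<-4\rho_u$.
3. *Keep* the live swaps with $\hat g_m>4\rho_m$, and apply them to $\sigma$ permanently.

### 3.3 Complexity of MATCH-SM

The algorithm stores the current matching and a constant number of values per team, which is $O(N)$ numbers. Each round takes $O(K)$ operations, because couples of two idle teams can be ignored. Each epoch takes $O(N\log N)$ further operations. Only $\sigma$ is carried from one epoch to the next.

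## 4 Regret Analysis of the proposed algorithm

### 4.1 Bounds on the cost and progress of an epoch

In this subsection $\lambda<1/2$. An epoch is *clean* if every average that it computes from $u$ samples is within $\rho_u$ of the corresponding mean. All probabilities are conditional on the history before the epoch.

**Lemma 3 (Cost of an epoch).** *We have $m\le66L/\eta^2\le T$. Each of SORT and MERGE, given everything before it, computes an inaccurate average with probability at most $\delta=2(NT)^{-3}$. In a clean epoch:*

1. *every kept swap has positive gain;*
2. *every chosen swap with gain at least $\eta$ is kept;*
3. *the gaps of the matchings played sum to at most $2m\Delta(\sigma)+66KL/\eta$.*

*Proof (Outline).* A swap that loses $|g|$ per round is withdrawn after $O(L/g^2)$ rounds, and never runs for more than $m$. Appendix B has the details.

We represent a matching by $N$ *points* in $[N]^2$, one in each row and each column. With two pools, each team is a point. With one pool, team $\{x,y\}$ gives the two points $p=(x,y)$ and $p^\top=(y,x)$. For a *cell* $z=(a,b)\in[N-1]^2$, define
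$$A(z)=\{\text{points with }x\le a,\ y>b\},\qquad B(z)=\{\text{points with }x>a,\ y\le b\},$$
$$w(z)=M(a+1,b+1)-M(a+1,b)-M(a,b+1)+M(a,b)\ge0 .$$
Let $\ell(z)=\min(|A(z)|,|B(z)|)$. Since $|A(z)|-|B(z)|=a-b$, we have $\ell(z)=|A(z)|$ for $a\le b$ and $\ell(z)=|B(z)|$ for $a\ge b$.

Set $\ell^*(z)=1$ if there is one pool and $a=b$ is odd, and $\ell^*(z)=0$ otherwise. Put
$$r(z)=w(z)\big(\ell(z)-\ell^*(z)\big),\qquad R=\sum_z r(z).$$

An *inversion* is a pair of points $p=(x,y)$ and $q=(x',y')$ from different teams with $x<x'$ and $y>y'$. Its *box* is the set of cells $z$ with $p\in A(z)$ and $q\in B(z)$. Its swap replaces $p,q$ by $(x,y'),(x',y)$. With one pool, $(p,q)$ and $(q^\top,p^\top)$ are two inversions with the same swap.

**Lemma 4 (Decomposition of the gap).** *Every $r(z)$ is non-negative. We have $R=\Delta(\sigma)$ with two pools and $R=2\Delta(\sigma)$ with one pool. The gain of an inversion is the sum of $w$ over its box. In a clean epoch, $\ell(z)$ decreases by exactly the number of inversions whose swap is kept and whose box contains $z$.*

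*Proof (Outline).* Expand $M$ in its mixed differences and sum over the points. See Appendix C.

The next lemma uses a binary tree whose nodes are intervals of ranks, with root $[N]$ and singleton leaves. The *cut* of an internal node is the largest element of its left child. A point is *inside* a node if both its coordinates belong to that node. Write $D=J+\lceil\log_2N\rceil+2$ and $u_+=\max(u,0)$.

**Lemma 5 (Probability of finding a swap).** *There is such a tree, depending only on $M$, with at most $D$ internal nodes on each path from the root and with the following properties.*

1. *With two pools and $N>K$, the root has cut $N-K$. With one pool, every node with an odd cut has two elements.*
2. *For every current matching, there are numbers $n_\nu\ge0$, indexed by the internal nodes, with $\sum_\nu n_\nu\le10DN$. If an inversion of gain $g$ has both points inside $\nu$, then $n_\nu>0$ and*
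$$\mathbb P(\text{the epoch is clean and this swap is kept})\ge\frac{(g-\lambda)_+}{8Dn_\nu}.$$

*Proof (Outline).* Split the ranks according to the binary digits of the optimal teams' means. Teams inside one node then have similar means, so SORT often puts them in one bucket. See Appendix D.

The gap itself does not measure progress well. Take two pools with $K=N$ and $M(x,y)=\min(x,y)/N$. Let the teams be $(1,N)$ and $(x+1,x)$ for $x<N$. The gap is $1-1/N$, but every profitable swap involves the team $(1,N)$ and gains only $1/N$. Such a swap is still useful, because it replaces one long displacement by two shorter ones that can be repaired in parallel. The following lemma accounts for this effect.

**Lemma 6 (Progress of an epoch).** *There is a function $\Phi$ of the matching with $0\le\Phi\le2D^2R$ that does not increase in a clean epoch. If $\Phi'$ is its value after the epoch, then*
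$$\mathbb E\big[(\Phi-\Phi')\mathbf 1_{\rm clean}\big]\ge\frac{(R-64\lambda KD)_+^2}{20480\,D^3N}.$$

*Proof (Outline).* Each cell is attached to a node of the tree and to a witness cell that touches the cut of that node. At one node the witnesses fall into four nested families. Nesting lets us pair the cells of a family: one cell supplies gain, which makes a swap detectable, and the other supplies a decrease of $\Phi$. Summing over these pairs gives a square. Appendix E contains the proof.

### 4.2 Main Result

**Theorem 1.** *Under Assumptions 1 and 2, with one pool or two, MATCH-SM satisfies*
$$W(T)\le C\sqrt{NKT}\,\ln^4(NT)$$
*for a universal constant $C$.*

*Proof (Outline).* By Lemma 6, the logarithm of $\Phi$ falls at a rate of about $R/N$ per epoch. The gaps at the starts of all epochs therefore sum to $\tilde O(N)$. An epoch lasts $\tilde O(1/\lambda)$ rounds on average, and its harmful swaps cost $\tilde O(K)$. The total is $\tilde O(N/\lambda+K\lambda T)$.

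*(Detailed Steps).* If $\lambda\ge1/2$, then $W(T)\le KT\le2L^3\sqrt{NKT}$. Assume $\lambda<1/2$. Since $1/\lambda\le\sqrt T$, we have $D=O(L)$.

Let $\tau$ be the number of epochs started by time $T$. We let the last one run to completion, which can only increase the regret. Direct integration gives
$$\mathbb E[\eta^{-2}]=1/\lambda,\qquad \mathbb E[\eta^{-1}]\le2\ln(1/\lambda)\le L .$$
Hence $65L/\lambda\le\mathbb E m\le66L/\lambda$. The epoch lengths $2m$ are i.i.d., and the first $\tau$ of them sum to at most $3T$. Wald's identity gives
$$\mathbb E\tau\le\lambda T/L.\tag{1}$$

Let $R_i$ and $\Phi_i$ be the values at the start of epoch $i$, and let $\Psi_i=\ln(1+\Phi_i/\lambda)$. In a clean epoch,
$$\Psi_i-\Psi_{i+1}\ge\frac{\Phi_i-\Phi_{i+1}}{\Phi_i+\lambda}\ge0 .$$
If $R_i\ge128\lambda KD$, then $\Phi_i+\lambda\le3D^2R_i$ and $R_i-64\lambda KD\ge R_i/2$. Lemma 6 therefore shows that, whatever the value of $R_i$,
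$$R_i\le128\lambda KD+245760\,D^5N\;\mathbb E\big[(\Psi_i-\Psi_{i+1})\mathbf 1_{\text{epoch }i\text{ clean}}\mid\text{past}\big].\tag{2}$$

Let $G_i$ be the event that $i\le\tau$ and all earlier epochs are clean. It is determined before epoch $i$ begins. Multiply (2) by $\mathbf 1_{G_i}$, take expectations and sum over $i$. The differences of $\Psi$ telescope to at most $\Psi_1\le\ln(1+4D^2K/\lambda)=O(L)$. Using (1),
$$\mathbb E\sum_i\mathbf 1_{G_i}R_i=O(\lambda^2KT+L^6N)=O(L^6N).\tag{3}$$

Some epoch is unclean with probability at most $2T\delta$. This event contributes at most $2KT^2\delta\le1$ to $W(T)$. Outside it, Lemma 3 applies to every epoch. Since $\eta_i$ is independent of $G_i$ and $R_i$, (1) and (3) give
$$\begin{aligned}W(T)&\le1+\mathbb E\sum_i\mathbf 1_{G_i}\Big(2m_iR_i+\frac{66KL}{\eta_i}\Big)\\&=O\Big(\frac{L^7N}{\lambda}+LK\lambda T\Big)=O\big(L^4\sqrt{NKT}\big).\qquad∎\end{aligned}$$

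### 4.3 Handling an unknown time horizon

If $T$ is unknown, restart the algorithm with horizons $1,2,4,\dots$. The bounds of Theorem 1 for these runs are dominated by a geometric series, so only the constant changes.

### 4.4 Discussion of the $\tilde O(\sqrt{NKT})$ regret bound

Only the logarithmic factor in Theorem 1 can be improved.

**Theorem 2.** *Let $T\ge N$, and let $N\ge4$ in the one-pool problem. For every algorithm there is an instance satisfying Assumptions 1 and 2, with independent Bernoulli rewards, on which $W(T)\ge\sqrt{NKT}/400$.*

*Proof (Outline).* Hide one slightly better arm in each of $\Theta(K)$ groups. See Appendix F.

One may also ask for a partition of $N$ arms into teams of size $s$. Stochastic dominance and complementarity still make sense there, but they no longer give near-linear regret once $s\ge4$.

**Proposition 1.** *Let $s\ge2$ divide $N$, let $N\ge2s$, and let $T\ge n:=\binom{N-1}{s-1}$. Suppose that each round partitions the arms into teams of size $s$ and reveals each team's reward. For every algorithm there is an instance with dominance-ordered arms and a symmetric, non-decreasing, supermodular mean reward on which the regret is at least $\sqrt{nT}/24$.*

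For fixed $s$, this is $\Omega(N^{(s-1)/2}\sqrt T)$. The proof is in Appendix F.

## 5 Conclusions and Future Work

The minimax regret of learning an assortative matching is $\sqrt{NKT}$ up to logarithmic factors. It is attained in linear space by sorting teams on their aggregate rewards and exchanging single members between similar teams.

Three questions remain. We have not determined the logarithmic factor. Teams of three lie between Theorem 1 and Proposition 1. Finally, when qualities are substitutes, the optimal teams are not ordered by their rewards, so SORT would need a replacement.

## Appendix A. Fundamental Lemmas

We use two standard facts (see Lattimore and Szepesvári, 2020).

**Lemma 7 (Azuma–Hoeffding).** *If each of $u$ martingale differences lies in a predictable interval of length 1, their sum exceeds $\sqrt{Lu}$ in absolute value with probability at most $2e^{-2L}$.*

**Lemma 8 (Change of measure).** *Consider two instances with independent Bernoulli rewards. Suppose that, whenever a team has different means in them, those means are $1/2$ and $1/2+\varepsilon$, where $\varepsilon\le1/4$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history up to a bounded stopping time, and let $V$ count the plays of such teams up to that time. Then*
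$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{2\varepsilon^2\,\mathbb E_{\mathbb P}V}.$$

Lemma 8 combines the chain rule for relative entropy, Pinsker's inequality, and the bound $4\varepsilon^2$ on the divergence between the two Bernoulli laws in either direction.

## Appendix B. Proof of Lemma 3

The condition $\lambda<1/2$ gives $T>4L^6\ge4(2\ln2)^6>28$, so $L>8$. Hence
$$m\le\frac{66L}{\eta^2}\le\frac{66L}{\lambda^2}=\frac{66KT}{L^5N}\le T.$$

Each subroutine computes at most $Km$ averages for non-idle teams. Apply Lemma 7 to each, setting the martingale differences to zero after a withdrawal. The failure probability is at most $2KTe^{-2L}\le\delta$.

In a clean epoch, $|\hat g_u-g|\le2\rho_u+2\rho_m\le4\rho_u$. A kept swap therefore has $g>0$, and a withdrawn swap has $g<0$. If $g\ge\eta$, then $g>8\rho_m$, so the swap stays live and is kept.

Suppose that a swap with $g<0$ is played $u$ times. If $u\ge2$, it survived step $u-1$, so $|g|\le8\rho_{u-1}$. In every case its total loss is
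$$|g|u\le1+8\sqrt{Lm}\le66L/\eta .$$
At most $K$ couples contain a non-idle team, and all other swaps have zero gain. The gap in any round equals $\Delta(\sigma)$ minus the gains of the swaps applied in that round. Summing over the $2m$ rounds proves the last claim. ∎

## Appendix C. Proof of Lemma 4

Telescoping gives
$$M(x,y)=M(x,1)+M(1,y)-M(1,1)+\sum_{a<x,\ b<y}w(a,b).$$
Sum this over the $N$ points. The first three terms give a total that does not depend on the matching. The number of points with $x>a$ and $y>b$ is
$$N-b-|A(z)|=N-a-|B(z)|=N-\max(a,b)-\ell(z).$$
Therefore
$$\sum_pM(p)=\text{constant}-\sum_zw(z)\ell(z).\tag{4}$$
The left side is the total mean with two pools, and twice the total mean with one pool.

The *assortative matching* has teams $(x,x)$ with two pools, and teams $\{2k-1,2k\}$ with one pool. It satisfies $\ell=\ell^*$. Every matching satisfies $\ell\ge\ell^*$: with one pool, $\ell(a,a)$ counts the teams with exactly one member in $[a]$, so it has the parity of $a$. By (4), the assortative matching is optimal and $R$ has the stated value.

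The box of an inversion $(x,y),(x',y')$ is $\{x,\dots,x'-1\}\times\{y',\dots,y-1\}$. The sum of $w$ over it telescopes to the gain. Replacing the two points by $(x,y'),(x',y)$ lowers both $|A(z)|$ and $|B(z)|$ by one on the box, and changes neither elsewhere. With one pool, the transposed inversion acts at the same time on the transposed box. By Lemmas 2 and 3, every swap kept in a clean epoch is the swap of an inversion. The kept swaps involve disjoint teams, so their effects add. ∎

## Appendix D. Proof of Lemma 5

**The tree.** Let $t_1\le\dots\le t_K$ be the means of the non-idle teams of the assortative matching. Define *block* $k$ to be $\{N-K+k\}$ with two pools and $\{2k-1,2k\}$ with one pool. We build the tree from the top, labelling some nodes with intervals.

1. Label the root $[0,1]$. If there are dummy arms, cut the root at $N-K$ and label its right child $[0,1]$ as well.
2. Start from the union of all blocks. If a node's label $I$ is longer than $2^{-J}$, divide its blocks according to the half of $I$ that contains $t_k$, sending the midpoint to the upper half. Label each part with its half. If one part is empty, replace the label by the other half and do not split. Repeat.
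3. Take each node whose label has length $2^{-J}$, and the node of dummy ranks if there is one. Bisect it repeatedly into single blocks or single dummy ranks. Finally split each two-element block. The nodes created in this step have no label.

Each path has at most $1+J+\lceil\log_2N\rceil+1=D$ internal nodes, and property 1 holds.

If a node is a union of blocks, monotonicity shows that any team formed from its ranks has mean between the smallest and the largest $t_k$ of that node. So every possible team inside a labelled node has its mean in the label. The means of the possible teams inside an unlabelled node lie in an interval of length at most $2^{-J}\le\lambda$.

**The numbers $n_\nu$.** If $\nu$ has a label $I$, let $n_\nu$ be the number of current teams whose mean is within distance $4|I|$ of $I$. Otherwise let $n_\nu=|\nu|$. In both cases $n_\nu>0$ whenever a point is inside $\nu$.

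Apart from the root, labelled nodes have distinct labels. For each of the $J+1$ lengths, a team is counted by at most 10 dyadic intervals of that length. There are at most $N$ teams, so
$$\sum_\nu n_\nu\le N+10N(J+1)+N(\lceil\log_2N\rceil+1)\le10DN .$$

**The probability.** Take an inversion inside $\nu$ with gain $g>\lambda$. By Lemma 2, $g$ is at most the difference between the means of two possible teams inside $\nu$. Hence $\nu$ has a label $I$ with $|I|\ge g$.

With probability at least $g-\lambda$ we have $\eta\le g$. The averages in SORT are then accurate with probability at least $1-\delta$, in which case their errors are below $|I|/8$. With probability at least $1/D$, SORT draws $h=|I|$.

Enlarge $I$ by $h/8$ on each side. The result is shorter than $2h$, so for at least one of the two shifts it lies in a single bucket. That bucket contains both teams. Every team in it has mean within $4h$ of $I$, so it holds at most $n_\nu$ teams.

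In a bucket of size $n\ge2$, two given teams are coupled with probability $\lfloor n/2\rfloor/\binom n2\ge1/n$. The required swap is then chosen with probability at least $1/2$. The averages in MERGE are accurate with probability at least $1-\delta$, and in that case the swap is kept by Lemma 3. Multiplying these bounds and using $(1-\delta)^2\ge1/2$ proves property 2. ∎

## Appendix E. Proof of Lemma 6

**Step 1: the potential.** For a cell $z=(a,b)$ with $a\le b$, let $c=c(z)$ be the cut of the smallest node containing $a$ and $b+1$. Then $a\le c\le b$. For each cut $\gamma$ of this node or of one of its ancestors, define
$$z^A_\gamma=\big(\min(a,\gamma),\ \max(b,\gamma)\big),\qquad z^B_\gamma=\big(\max(c,\gamma),\ \min(c,\gamma)\big).$$
Let $Z(z)$ be the set of these cells, of which there are at most $2D$. For $a>b$, let $Z(z)$ consist of the transposes of the cells in $Z(z^\top)$. These sets do not depend on the matching.

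With $H(n)=\sum_{j=1}^n1/j$, define
$$\Phi=\sum_zr(z)\sum_{z'\in Z(z)}H(\ell(z')).$$
Since $H(N)\le D$, we have $0\le\Phi\le2D^2R$.

In a clean epoch, no value of $\ell$ or $r$ increases. Let $\ell_{\rm new}$ denote the values of $\ell$ afterwards. Using $H(n)-H(n-j)\ge j/n$,
$$\Phi-\Phi'\ \ge\ \sum_zr(z)\sum_{z'\in Z(z):\ \ell(z')>0}\frac{\ell(z')-\ell_{\rm new}(z')}{\ell(z')}\ \ge\ 0.\tag{5}$$

We work with the cells that have $a\le b$ and $r(z)>0$, and assume that they carry at least half of $R$. Otherwise the cells with $a>b$ do, and the same argument applies to them after transposing all points and cells. Every fact used below is invariant under this transposition.

**Step 2: two sets of points for each cell.** For such a cell put
$$P(z)=A(z),\qquad Q(z)=B(c,c).$$
Then
$$P(z)\subseteq A(c,c),\qquad Q(z)\subseteq B(z),\qquad |Q(z)|=|A(c,c)|\ge|P(z)|=\ell(z)\ge1.$$

With one pool we also have $|Q(z)|\ge2$. If $c$ is even, this follows from parity. If $c$ is odd, Lemma 5(1) gives $z=(c,c)$, and $r(z)>0$ forces $\ell(z)\ge2$.

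Call a point *active* if there is one pool, or if one of its coordinates exceeds $N-K$. There are at most $2K$ active points. All points of $P(z)\cup Q(z)$ are active. Indeed, with two pools $w(z)>0$ implies $\max(a,b)\ge N-K$, so $c\ge N-K$ by Lemma 5(1), and each of these points has a coordinate above $c$.

Let $k_\nu$ be the number of active points inside $\nu$. Summing over internal nodes gives
$$\sum_\nu k_\nu\le2KD.\tag{6}$$

**Step 3: classes of cells.** The *home* of a point is the smallest node that it is inside. A point of $P(z)\cup Q(z)$ has one coordinate at most $c$ and the other above $c$. Its home is therefore the node with cut $c$ or one of its ancestors, which leaves at most $D$ possibilities.

Let $\nu$ be the highest of these nodes that is the home of at least a $1/(2D)$ fraction of $P(z)$ or of $Q(z)$. Let $\gamma$ be its cut. Each higher node takes less than a $1/(2D)$ fraction of both sets, so
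$$\text{more than half of }P(z)\text{ and more than half of }Q(z)\text{ are inside }\nu.\tag{7}$$

We give $z$ a type, a *witness* $z'\in Z(z)$, and a non-empty set $S(z)$ of points.

- **Type B.** The node $\nu$ is the home of at least a $1/(2D)$ fraction of $Q(z)$. Let $S(z)$ be these points and let $z'=z^B_\gamma$. They satisfy $y\le\gamma<x$, so $S(z)\subseteq B(z')\subseteq Q(z)$. Here $\ell(z')=|B(z')|$.
- **Type A.** Otherwise, let $S(z)$ be the points of $P(z)$ with home $\nu$ and let $z'=z^A_\gamma$. They satisfy $x\le\gamma<y$, so $S(z)\subseteq A(z')\subseteq P(z)$. Here $\ell(z')=|A(z')|$.

In both cases,
$$\ell(z')\ge1\qquad\text{and}\qquad|S(z)|\ge\ell(z')/(2D).\tag{8}$$

If $\gamma=c$, then (7) makes $z$ a cell of type B. For type A, the ranks $a$ and $b+1$ therefore lie in one child of $\nu$, so $\gamma<a$ or $\gamma>b$. For both types, then, one coordinate of the witness equals $\gamma$.

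The *side* of $z$ records whether the other coordinate of the witness is at most $\gamma$ or above $\gamma$. The *reach* of $z$ is the distance between the two coordinates of the witness. A *class* consists of the cells with the same node, type and side. Each node has at most four classes. Within a class, the intervals spanned by the coordinates of the witnesses are nested, in order of reach.

**Step 4: counting inversions.**

*Claim.* Let $z_1$ and $z$ be in the same class, with node $\nu$, and let the reach of $z_1$ be at most that of $z$. Let $z'$ be the witness of $z$ and let $s\in S(z)$. Then at least $\ell(z_1)/4$ active points inside $\nu$ form with $s$ an inversion whose box contains $z'$ and also contains $z_1$ (or, with one pool, $z_1^\top$).

Write $z_1=(a_1,b_1)$, $c_1=c(z_1)$ and $z'=(a',b')$. Let $P_1$ and $Q_1$ be the parts of $P(z_1)$ and $Q(z_1)$ inside $\nu$. By (7), both have more than $\ell(z_1)/2$ points. With one pool, Step 2 and (7) give $|Q_1|\ge2$, so
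$$|Q_1|-1\ge|Q_1|/2\ge\ell(z_1)/4.\tag{9}$$

For type A, nesting gives $a'\le a_1\le b_1\le b'$. Hence
$$s\in A(z')\subseteq A(z_1),\qquad Q_1\subseteq B(z_1)\subseteq B(z').$$
Every point of $Q_1$ that is not in the team of $s$ is suitable. No point is excluded with two pools. At most one is excluded with one pool, and (9) applies.

For type B, nesting gives $b'\le c_1\le a'$. Hence
$$s\in B(z')\subseteq B(c_1,c_1)\subseteq B(z_1),\qquad P_1\subseteq A(z_1)\subseteq A(c_1,c_1)\subseteq A(z').$$
Every point of $P_1$ is suitable, unless there is one pool and $s^\top\in P_1$.

In that remaining case, use the points $q^\top$ with $q\in Q_1\setminus\{s\}$. Since $q$ and $s$ are distinct points with $x>y$, they come from different teams. We have $q^\top\in A(c_1,c_1)\subseteq A(z')$. We also have $q^\top\in A(z_1^\top)$ because $q\in B(z_1)$, and $s\in B(z_1^\top)$ because $s^\top\in A(z_1)$. The box of $(q^\top,s)$ thus contains $z'$ and $z_1^\top$, and (9) gives the count. This proves the claim.

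**Step 5: summation.** Fix a class $\mathcal C$ with node $\nu$, and put $R_{\mathcal C}=\sum_{z\in\mathcal C}r(z)$. For $z\in\mathcal C$, let $F(z)$ be the sum of $r(z_1)$ over the cells $z_1\in\mathcal C$ whose reach is at most that of $z$.

Fix $s\in S(z)$. Consider the inversions between $s$ and an active point inside $\nu$ whose box contains $z'$. There are at most $k_\nu$ of them. By Lemma 4 and the claim, their gains sum to at least $F(z)/4$. Here we use that the sets $\{z_1,z_1^\top\}$ are disjoint for different $z_1\in\mathcal C$, and that $w$ is symmetric with one pool. The quantities $(g-\lambda)_+$ of these inversions therefore sum to at least $(F(z)/4-\lambda k_\nu)_+$.

Different points $s$ give different inversions, because $S(z)$ lies entirely in $A(z')$ or entirely in $B(z')$. Lemmas 4 and 5, together with (8), now give
$$\mathbb E\left[\frac{\ell(z')-\ell_{\rm new}(z')}{\ell(z')}\,\mathbf 1_{\rm clean}\right]\ge\frac1{2D}\cdot\frac{(F(z)/4-\lambda k_\nu)_+}{8Dn_\nu}=\frac{(F(z)-4\lambda k_\nu)_+}{64D^2n_\nu}.$$

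List the cells of $\mathcal C$ in order of reach. Then $F(z)$ is at least the sum of $r$ up to and including $z$, so
$$\sum_{z\in\mathcal C}r(z)\,(F(z)-4\lambda k_\nu)_+\ge\int_0^{R_{\mathcal C}}(u-4\lambda k_\nu)_+\,du=\tfrac12(R_{\mathcal C}-4\lambda k_\nu)_+^2 .$$

In (5), keep only the term of the witness for each $z$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(\Phi-\Phi')\mathbf 1_{\rm clean}\big]\ge\sum_{\mathcal C}\frac{(R_{\mathcal C}-4\lambda k_{\nu(\mathcal C)})_+^2}{128D^2\,n_{\nu(\mathcal C)}}\ge\frac{\big(\sum_{\mathcal C}R_{\mathcal C}-4\lambda\sum_{\mathcal C}k_{\nu(\mathcal C)}\big)_+^2}{128D^2\sum_{\mathcal C}n_{\nu(\mathcal C)}}.$$
We have $\sum_{\mathcal C}R_{\mathcal C}\ge R/2$. Each node has at most four classes, so (6) gives $\sum_{\mathcal C}k_{\nu(\mathcal C)}\le8KD$, and Lemma 5 gives $\sum_{\mathcal C}n_{\nu(\mathcal C)}\le40DN$. Substituting these three bounds proves the lemma. ∎

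## Appendix F. Proofs of Theorem 2 and Proposition 1

**Theorem 2, two pools.** Put $k=\min(K,\lfloor N/2\rfloor)$, $n=\lfloor N/k\rfloor\ge2$ and $\varepsilon=\sqrt{n/T}/10$. Form $k$ disjoint groups of $n$ first-pool arms. Choose one *good* arm uniformly and independently in each group, and call all other first-pool arms *bad*.

Fix $k$ second-pool arms. A team containing one of them has mean $1/2+\varepsilon$ if its other arm is good, and $1/2$ otherwise. All other teams have mean $0$. This matrix is non-negative and has rank one, so it satisfies both assumptions.

Say that a first-pool arm is *used* in a round if it is matched to one of the $k$ fixed arms. The gap is $\varepsilon$ times the number of unused good arms, which equals the number of used bad arms. Define the *loss* of a group in a round as the number of its used bad arms, plus one if its good arm is unused. The gap is at least $\varepsilon/2$ times the sum of the losses.

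Fix one group, and fix the good arms of the other groups. Let $\mathbb P_i$ be the law when arm $i$ of this group is good, and $\mathbb P_0$ the law when none is. Stop at the end of the round in which the group's total number of uses reaches $2T$, or at round $T$ if this never happens. There are at most $2T+n\le3T$ uses by then.

Let $E_i$ be the event that the total stays below $2T$, and that in more than $T/2$ rounds $i$ is the only used arm of the group. These events are disjoint and are determined by the stopped history. Lemma 8 and Jensen's inequality give
$$\frac1n\sum_i\mathbb P_i(E_i)\le\frac1n+\sqrt{\frac{6\varepsilon^2T}{n}}\le\frac34 .$$

If $i$ is good and $E_i$ fails, then either bad arms of the group are used at least $T$ times, or at least $T/2$ rounds have positive loss. Each group thus has expected total loss at least $T/8$. The average regret is at least $\varepsilon kT/16=k\sqrt{nT}/160$. Since $k\ge K/3$ and $kn\ge N/2$, this is at least $\sqrt{NKT}/400$.

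**Theorem 2, one pool.** Put $k=2\lfloor K/2\rfloor\ge N/3$ and $\varepsilon=1/(4\sqrt T)$. Form $k$ disjoint groups of two arms, and choose one good arm uniformly and independently in each. Let $M(x,y)=1/2+\varepsilon$ if $x$ and $y$ are both good, and $1/2$ otherwise. Both assumptions hold. Call a team *mixed* if exactly one of its members is good. Since $k$ is even, the gap is $\varepsilon/2$ times the number of mixed teams.

The loss of a group is now the number of its members that are in mixed teams. The gap is at least $\varepsilon/4$ times the sum of the losses. Fix the good arms outside one group, and consider the two remaining instances. For every matching, the group's losses in these two instances sum to at least 2.

The instances differ on at most two played teams per round. By Lemma 8, their total variation distance is at most $\sqrt{4\varepsilon^2T}=1/2$. In each round, the two expected losses therefore sum to at least 1. The average regret is at least
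$$\frac{\varepsilon kT}{8}\ge\frac{N\sqrt T}{96}\ge\frac{\sqrt{NKT}}{400}.\qquad∎$$

**Proposition 1.** Choose a set $S$ of $s$ arms uniformly. Give its arms outcome $1$ and all other arms outcome $0$. Let a team with outcomes $X_1,\dots,X_s$ have an independent Bernoulli reward with mean $1/2+\varepsilon\prod_jX_j$, where $\varepsilon=\sqrt{n/T}/6$. This function is symmetric, non-decreasing and supermodular. Every partition that does not have $S$ as a team has gap $\varepsilon$.

When all means equal $1/2$, the expected number of plays of $S$, averaged over $S$, is $T(N/s)/\binom Ns=T/n$. By Lemma 8 and Jensen's inequality, the corresponding average in the planted instances is at most
$$\frac Tn+T\sqrt{\frac{2\varepsilon^2T}{n}}\le\frac{3T}4 .$$
The average regret is therefore at least $\varepsilon T/4=\sqrt{nT}/24$. ∎
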